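# The Regret–Communication Trade-off in Federated High-Dimensional Decision Making with Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret that federated sparse bandits must pay for a given amount of communication. In our model, $M$ clients face the same two-armed linear bandit for $T$ rounds and may broadcast $B$ bits in total. The reward parameters are $s$-sparse, bounded and separated, the contexts are standard Gaussian in $\mathbb R^d$, and the noise is Gaussian with unknown level. Suppose that $M$ and $T$ are at most polynomial in $d$, that $2\le s\le\sqrt d$, and that $T\ge(s\log d)^2$. Then the minimax regret is, up to constant factors,

$$M+s\log d+Ms\,\frac{\log^2(1+\sqrt{\xi\ell})}{\ell},\qquad \xi=\frac{d\log T}{B},\quad \ell=\log(e+M+\xi).$$

The lower bound holds for all interactive protocols, and a polynomial-time algorithm attains it. The regret of full data pooling is reached with $d\log T\cdot\min\{s,M/\log d\}$ bits, fewer than the $Md\log T$ numbers budgeted by `Fedego Lasso`. With $d^{1-\varepsilon}$ bits, federation gains only a constant factor over no communication.

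## 1 Introduction

Federated bandit algorithms are judged by their regret and their communication cost. For high-dimensional contexts and sparse rewards, Anonymous (n.d.) propose `Fedego Lasso`, in which clients upload local Lasso estimates on a doubling schedule. They report polylogarithmic regret at a cost of $O(Md\log T)$ numbers per arm, and give no lower bound on either quantity. Their uploads are sparse, so one may hope to remove the factor $d$ from the cost. One may also ask whether the factors $M$ and $\log T$ are needed.

We answer these questions for two arms and standard Gaussian contexts, the context law of their synthetic experiments. Let $\mathcal R^*(B)$ be the minimax regret with $B\ge1$ bits. Under Assumptions 2.1 and 2.2 below, we prove

$$\mathcal R^*(B)\asymp M+s\log d+Ms\,\psi,\qquad \psi=\frac{\log^2(1+\sqrt{\xi\ell})}{\ell},\tag{1}$$

where $\xi=(d\log T)/B$ and $\ell=\log(e+M+\xi)$. The first two terms are the regret with unlimited communication. The third is the price of the budget. For $M\ge3$ it has three regimes:

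$$\psi\asymp\begin{cases}\xi, & \xi\le 1/\log M,\\[2pt] \log^2(2\xi\log M)/\log M, & 1/\log M\le \xi\le M,\\[2pt] \log \xi, & \xi\ge M.\end{cases}\tag{2}$$

**Table 1:** Regret and communication with two arms. The last three rows hold under Assumptions 2.1 and 2.2.

| Result | Regret | Communication cost |
|---|---|---|
| `Fedego Lasso`, as reported (see Remark 4.3) | $O(s^2\log M\log^2T)$ | $O(Md\log T)$ numbers |
| This work, any budget | $\Theta(M+s\log d+Ms\psi)$ | $B$ bits |
| This work, regret of pooling | $\Theta(M+s\log d)$ | $d\log T\cdot\min\{s,M/\log d\}$ bits |
| This work, small budgets | $\Theta_\varepsilon(Ms\log d)$ | at most $d^{1-\varepsilon}$ bits |

**Major contributions.** (i) **Lower bound.** Theorem 2.4 covers every interactive protocol. It shows that the search for small coefficients must be paid for again each time the sample size doubles, which explains the factor $\log T$ in $\xi$. (ii) **Matching algorithm.** `AlarmVote` attains (1) at every budget (Theorem 3.4). (iii) **Limits of sparse uploads.** Clients that exchange only a few sparse estimates gain at most a constant factor, unless their total upload is close to $d$ bits (Corollary 4.2).

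### 1.1 Related works

**Federated bandits.** Amani et al. (2023) and Salgia & Zhao (2023) study the communication needed for regret of order $\sqrt{MT}$ in distributed linear bandits. The latter also give an algorithm for sparse parameters. We treat the logarithmic-regret setting created by a margin condition. To our knowledge, no tight trade-off between bits and regret has been published for sparse parameters in this setting.

**Lasso bandits.** The model is that of Bastani & Bayati (2020). For one client, Li et al. (2021) prove a lower bound of order $\log d+\log T$, and Liu & Song (2025) obtain the rate $s(\log d+\log T)$ up to a factor $\log s$. We use the observation of Bastani et al. (2021) that greedy play explores enough when there are two arms and the contexts are symmetric.

**Comparison with distributed sparse estimation.** The closest lower bound is that of Braverman et al. (2016), who show that offline error and communication trade off inversely. Acharya et al. (2022) give tight interactive rates for sparse Bernoulli means. Used at a single time, such a product law suggests a regret of $Msd/B$. In the first regime of (2), our bound is larger by the factor $\log T$.

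The data processing inequality of Braverman et al. also requires bounded likelihood ratios. In our Gaussian model the tail of the ratio matters once $\xi>1/\log M$, and the product form stops being the right answer. We borrow their reduction to one client at a time, which goes back to Jayram (2009).

Our algorithm combines two known ideas. Reporting only very large coordinates is due to Amiraz et al. (2022) and Fonseca & Nadler (2023). Sequential elimination of coordinates appears in Acharya et al. (2022). We show that their combination is optimal at every budget.

### 1.2 Notations and basic problem formulation

**Federated decision problem.** In each round, each client $m\in[M]$ observes a context $x\in\mathbb R^d$, pulls an arm $k\in\{1,2\}$, and receives $Y=\langle x,\beta_k\rangle+\epsilon$. The regret is the expectation of $\max_l\langle x,\beta_l\rangle-\langle x,\beta_k\rangle$, summed over all $MT$ decisions.

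**Definition 1.1.** ($B$-bit protocol) Between rounds, clients write bits on a public board, which represents the server and its broadcasts. The board and public randomness determine who writes next, or that the next round begins. A client's bits and arms may depend on the board, on everything it has observed, and on randomness. At most $B$ bits are written in every run. The transcript $\Pi$ is the final content of the board.

**Remark 1.2.** (**What is charged.**) Each bit is charged once, however many clients read it. A polled client must spend a bit even to say that it has nothing to report. There is no restriction on the number of exchanges or on the data they use.

We write $\|\cdot\|$ for the Euclidean norm and $H(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$ for the Hellinger distance, which dominates total variation. Logarithms are natural unless marked. We let $W_{n,\rho}$ denote the sum of the products of $n$ independent pairs of standard normal variables with correlation $\rho$.

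## 2 Federated online decision making on a bit budget

### 2.1 Three sources of the trade-off

This subsection gives intuition only.

**A. Small coefficients must be searched for.** A coefficient of size $\sqrt{\alpha/t}$ that stays unnoticed until round $t$ costs each client regret of order $\alpha$. Estimating it is cheap once its location is known. Finding it among $d$ coordinates is expensive.

**B. The search recurs.** The time $t$ may be any of about $\log T$ powers of two. Evidence about different scales is nearly orthogonal. Each pair of a coordinate and a scale therefore receives about $1/\xi$ bits.

**C. Gaussian tails are informative.** A local statistic of size $\sqrt\ell$ costs about $\ell$ bits to report, so the budget allows about $1/(\xi\ell)$ such reports per pair. A shift of $\sqrt\alpha$ multiplies their frequency by $e^{\Theta(\sqrt{\alpha\ell})}$. This becomes visible at $\alpha\asymp\psi$.

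### 2.2 Statistical regularity conditions

**Assumption 2.1.** All contexts and noises are independent, with $x\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ for an unknown $\sigma\in[1/2,1]$. The parameters satisfy $\|\beta_k\|_0\le s$, $\|\beta_k\|\le1$ and $\|\beta_1-\beta_2\|\ge1/2$.

The value $\mathcal R^*(B)$ is the infimum, over $B$-bit protocols, of the largest regret on these instances. The instances satisfy the margin, arm optimality and compatibility conditions of Anonymous (n.d.) with absolute constants. Indeed, the reward gap is Gaussian with variance at least $1/4$, and each arm is optimal on a half-space. Our lower bound therefore applies to the class defined by those conditions.

**Assumption 2.2.** For a fixed $A\ge1$, we have $2\le s\le\sqrt d$, $M\le d^A$ and $(s\log d)^2\le T\le d^A$. The dimension $d$ is at least a constant depending on $A$.

This allows the scaling $T\asymp d$ for which `Fedego Lasso` was designed. Constants $c,C$ depend only on $A$. We will often use

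$$\psi\le\min\{\xi,\ell\},\qquad \ell\le C\log d.$$

### 2.3 Regret lower bound

Let $\mathcal D$ be the set of powers of two in $[\sqrt T,T]$, so that $|\mathcal D|\asymp\log T$. Fix $0<\alpha\le(\log d)/20$. A *configuration* $\omega$ is a list of at most $s-1$ pairs $(j,t)\in[d-1]\times\mathcal D$ with distinct coordinates $j$. It defines the instance

$$\theta_\omega=\sum_{(j,t)\in\omega}\sqrt{\alpha/t}\;e_j,\qquad \beta_1=-\beta_2=\theta_\omega+\tfrac12e_d,\qquad \sigma_\omega^2=1-\|\theta_\omega\|^2 .\tag{3}$$

Assumption 2.1 holds because $\|\theta_\omega\|^2\le s\alpha/\sqrt T\le1/20$. The noise level is chosen so that residual variances do not reveal the scale of an undiscovered coefficient.

Put $y=\langle x,\beta_1\rangle+\epsilon$. By symmetry of the noise, we may realize the rewards of the two arms as $y$ and $-y$. Each client then holds an i.i.d. stream of pairs $(x,y)$ that does not depend on its actions.

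Fix $\omega$ of size $s-2$, and call $j\in[d-1]$ *free* if it does not occur in $\omega$. For $S\subseteq[M]$, let $\mathbb P_S^{j,t}$ be the following law. The first $t$ observations of the clients in $S$ come from the configuration $\omega+(j,t)$, and all other observations come from $\omega$. Let $\Pi^{j,t}_S$ be the resulting law of the transcript. The case $S=\emptyset$ does not depend on $(j,t)$.

**Lemma 2.3.** *(Information across coordinates and scales) There is a constant $c_*>0$ such that $\alpha=c_*\psi$ is at most $(\log d)/20$ and has the following property. For every deterministic $B$-bit protocol and every $\omega$ of size $s-2$, the average of*

$$\Delta_{j,t}=\sum_{m=1}^MH^2\big(\Pi^{j,t}_{\{m\}},\Pi_\emptyset\big)$$

*over free $j$ and $t\in\mathcal D$ is at most $1/144$.*

*Proof.* See Section A. The key is to truncate the likelihood ratios at $e^{C\sqrt{\alpha\ell}}$ and to control all scales with one transport inequality.

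**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, $\mathcal R^*(B)\ge c\,(M+s\log d+Ms\psi)$ for every $B\ge1$.*

*Proof.* See Section B.

## 3 The `AlarmVote` algorithm

The algorithm knows $M,T,d,s$ and $B$. Let $g_0$ be a large constant integer, and let $M_0$ be a constant that is large in terms of $g_0$. We describe the case $B>d^{0.9}$ and $M\ge M_0$. The remaining cases need no communication and are treated in Section D. Set

$$b=\Big\lfloor\frac{B}{6\log_2T}\Big\rfloor,\qquad N=\begin{cases}d,&\xi\ell\le1,\\ \lfloor b/(12\ell)\rfloor,&\xi\ell>1,\end{cases}\qquad a=\psi+\frac{\log d}M,$$

$$g=\Big\lfloor\min\Big\{\frac b{100N},\ g_0+\frac M{\log d}\Big\}\Big\rfloor,\qquad G=\lceil(A+1)g\log d\rceil,\qquad r=\lceil G/M\rceil .$$

Here $b$ is the budget of one subroutine and $N$ is the number of candidate coordinates. We have $d/(9\xi)\le b\le d/(8\xi)$ and $b\ge d^{0.8}$. In both cases for $N$, it follows that $d^{0.7}\le N\le d$, that $b/N\ge\ell/9$, and that $N/b\le C\psi$. Since $\ell\ge\log M_0$, this gives

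$$g\ge g_0,\qquad r\le C\Big(1+\frac{\log d}M\Big),\qquad \frac rg\le Ca,\qquad sG\le Cb\,d^{-0.2}\log d .\tag{4}$$

**Algorithm 1** `AlarmVote`

Start with $\hat\beta_1=\hat\beta_2=0$ and empty active sets $\mathcal A_1,\mathcal A_2$. For $t=1,2,4,\dots$, run the following epoch until the horizon is reached.

1. Let $w=\hat\beta_1-\hat\beta_2$, or $w=e_1$ if this difference is zero. For $3t$ rounds, every client pulls arm 1 exactly when $\langle x,w\rangle\ge0$.
2. If $t\ge r$, do the following for each arm $k$.
   - Run `Alarm` on the first $t$ of these rounds to obtain candidates.
   - Run `Vote` on the next $t$ rounds. Add the candidates that pass to $\mathcal A_k$, as long as $|\mathcal A_k|<s$.
   - Run `Estimate` on the last $t$ rounds to update $\hat\beta_k$.

### 3.1 Greedy bandit sampling

Fix an arm $k$. For a set of rounds of one client, let $U\in\mathbb R^d$ be the sum of $Yx$ over those rounds in which $k$ was pulled. Put $\varsigma^2=\sigma^2+\|\beta_k\|^2\in[1/4,2]$ and $\rho_j=|\beta_{kj}|/\varsigma$.

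**Lemma 3.1.** *Given the earlier epochs, the arms pulled in an epoch are independent and uniform. Given also these arms, a sum $U$ over $n$ pulls of arm $k$ has $U_j$ distributed as $\pm\varsigma W_{n,\rho_j}$, with the sign of $\beta_{kj}$.*

*Proof.* The map $(x,\epsilon)\mapsto(-x,-\epsilon)$ preserves the joint law and the vector $(\langle x,\beta_k\rangle+\epsilon)x$. It exchanges the two half-spaces. Conditioning on either half-space therefore leaves the law of this vector unchanged. ∎

### 3.2 Search and estimation rules

**A. `Alarm`: reporting rare large values.** If $\xi\ell\le1$, every coordinate is a candidate and nothing is sent. Otherwise put

$$M_*=\min\{M,\lfloor d^{0.1}\rfloor\},\qquad p=\frac{N}{100M_*d}.$$

Each of the first $M_*$ clients forms $U$ from its first $\lceil t/2\rceil$ pulls of arm $k$. It sets $U=0$ if it has fewer pulls. Its *scores* are $|U_1|,\dots,|U_d|$.

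The server finds the smallest multiple of $p/4$ in $[0,2\sqrt{T/p}]$ that at most $N$ of the $M_*d$ scores exceed. The coordinates of the scores above this threshold are the candidates. If no such threshold exists, there are no candidates.

**Lemma 3.2.** *There is a constant $C_0$ such that, given the past, a coordinate with $t\beta_{kj}^2\ge C_0\psi$ becomes a candidate with probability at least $0.9$.*

*Proof.* See Section C. The key is a tail comparison that is valid at every sample size.

**B. `Vote`: sequential elimination.** Each client cuts its $t$ rounds into $r$ blocks of $\lfloor t/r\rfloor$ rounds. We use $G$ of these $rM$ blocks.

For each candidate $j$ in turn, the server polls the blocks one at a time for the sign of $U_j$, with a fair coin used if $U_j=0$. It drops $j$ as soon as at least $g$ signs have been collected and their mean has absolute value below $\eta=3/\sqrt g$. A candidate *passes* if it survives all $G$ polls. The subroutine halts if it has used $b$ bits.

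**Lemma 3.3.** *Given the past and the candidates, a candidate with $\beta_{kj}=0$ passes with probability at most $2d^{-4(A+1)}$. If $C_0$ is large enough, a candidate with $t\beta_{kj}^2\ge C_0a$ passes with probability at least $0.9$.*

*Proof.* See Section C.

**C. `Estimate`: averaging on the active set.** Form $G$ blocks of $n=\lfloor t/r\rfloor$ rounds as above. For each $j\in\mathcal A_k$, each block reports the multiple of $d^{-2A}$ in $[-d^{2A},d^{2A}]$ nearest to $2U_j/n$. The estimate $\hat\beta_{kj}$ is the mean of these reports. All other coordinates of $\hat\beta_k$ are zero.

### 3.3 Clients–server communication

`Alarm` finds its threshold by binary search, with the clients reporting counts. This takes $O(M_*\log^2d)$ bits. Client $m$ then names its $N_m$ coordinates above the threshold in $\lceil\log_2\binom d{N_m}\rceil$ bits. The total for naming is at most

$$M_*+N\log_2(eM_*d/N)\le M_*+4N\ell/\log 2\le M_*+b/2 .$$

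Here we used $d/N\le C\xi\ell$, the bounds $M_*,\xi,\ell\le e^\ell$, and $\ell\ge\log M_0$. So `Alarm` uses at most $b$ bits.

`Vote` uses at most $b$ bits by construction. `Estimate` uses $O(sG\log d)$ bits, which is at most $b$ by (4). There are two arms and at most $\log_2T$ complete epochs, so the total is at most $B$. All steps take polynomial time.

### 3.4 Regret guarantee

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, for every $B\ge1$ there is a polynomial-time $B$-bit protocol with regret at most $C(M+s\log d+Ms\psi)$. Together with Theorem 2.4, this proves (1).*

*Proof.* See Section D.

## 4 Consequences

Both corollaries hold under Assumptions 2.1 and 2.2.

**Corollary 4.1.** *(Cost of matching data pooling) Let $B_0=d\log T\cdot\min\{s,M/\log d\}$.*

1. *A budget $B\ge B_0$ gives regret $O(M+s\log d)$, which is optimal at any budget.*
2. *If $s\ge\log M$ and $M\ge\log^2d$, this regret requires $B=\Omega(B_0)$.*
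3. *If $s$ is fixed and $M\ge d^\varepsilon$ for a fixed $\varepsilon>0$, this regret is attainable if and only if $B\ge d\,e^{-O(\sqrt{\log d})}$.*

*Proof.* By (1), the requirement is $\psi=O(1/s+(\log d)/M)$. Part 1 follows from $\psi\le\xi$. In part 2 the requirement implies $\psi=O(1/\log M)$. By (2) this forces $\xi\log M=O(1)$, where $\psi\asymp\xi$. In part 3 the requirement is $\psi=O(1)$, and $\ell\asymp\log d$. ∎

**Corollary 4.2.** *(Sparse uploads) If $B\le d^{1-\varepsilon}$, then $\mathcal R^*(B)=\Theta_\varepsilon(Ms\log d)$, an order that clients attain without communicating. In particular, suppose that each client uploads $O(\log T)$ vectors, each with at most $s'$ nonzero entries of $O(\log d)$ bits. If $Ms'\le d^{0.9}$, the worst-case regret is $\Omega(Ms\log d)$.*

*Proof.* For $B\le d^{1-\varepsilon}$ we have $\xi\ge d^\varepsilon$ and $\ell\le C\log d$, so $\psi=\Theta_\varepsilon(\log d)$. The bound without communication is in Section D. The uploads described take $O(Ms'\log^2d)\le d^{0.95}$ bits. ∎

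The second statement covers sparse local Lasso estimates, whichever data they are trained on and however the server combines them.

**Remark 4.3.** Theorem 3.6 of Anonymous (n.d.) displays only a factor $\log M$. By Theorem 2.4, its hidden constant cannot be independent of $M$. In their proof the constant contains $p_*^{-3}$, while their arm optimality condition forces $p_*\le1/M$.

## 5 Conclusion

For two arms, Gaussian contexts and polynomially many clients and rounds, (1) gives the best regret at every communication budget. The factor $M$ in the cost of `Fedego Lasso` can be reduced to $\min\{s,M/\log d\}$, but the total cost cannot be reduced to $d^{1-\varepsilon}$ without losing the benefit of federation. Our algorithm uses the symmetry and the known covariance of the contexts, and it makes no privacy claim. Whether the same curve is attainable with more arms or an unknown covariance remains open.

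## References

J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022. arXiv:2203.06870.

S. Amani, T. Lattimore, A. György, and L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023. arXiv:2205.13170.

C. Amiraz, R. Krauthgamer, and B. Nadler. Distributed sparse normal means estimation with sublinear communication. *Information and Inference*, 2022.

Anonymous. Federated high-dimensional online decision making. Manuscript under review, n.d.

H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 68(1):276–294, 2020.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016. arXiv:1506.07216.

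R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022, 2023.

T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

K. Li, Y. Yang, and N. N. Narisetty. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612, 2021.

J. Liu and Y. Song. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

S. Salgia and Q. Zhao. Distributed linear bandits under communication constraints. *ICML*, 2023. arXiv:2211.02212.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

## A Proof of Lemma 2.3

We use the following consequence of the Gaussian transport inequality (Talagrand, 1996). If $\gamma$ is a standard Gaussian measure, $\nu$ is a probability measure and $F$ is Lipschitz, then

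$$\nu(F)-\gamma(F)\le\mathrm{Lip}(F)\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}.\tag{5}$$

Take $c_*\le1$ small enough that $\alpha\le(\log d)/20$. The constants below do not depend on $c_*$. Expectations are under $\mathbb P_\emptyset$. In Steps 1–4 we fix a client $m$.

**Step 1. Likelihood ratios.** Let $X_j\in\mathbb R^T$ collect the $j$th coordinates of the client's contexts. Let $h\in\mathbb R^T$ collect its residuals $(y-\langle x,\theta_\omega+e_d/2\rangle)/\sigma_\omega$. Under $\mathbb P_\emptyset$, these are independent vectors with law $\gamma=N(0,I_T)$.

Under $\omega+(j,t)$ each residual still has variance one, by (3). It has correlation $\rho_t=\sqrt{\alpha/t}/\sigma_\omega$ with $x_j$, and the pair is independent of the other coordinates. Note that $t\rho_t^2\le2\alpha$ and $\rho_t^2\le1/2$.

Let a superscript $(t)$ set all entries after the $t$th to zero. The density of $\mathbb P^{j,t}_{\{m\}}$ with respect to $\mathbb P_\emptyset$ is $L_t(X_j)$, where

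$$L_t(X)=(1-\rho_t^2)^{-t/2}\exp\left(\frac{2\rho_t\langle h^{(t)},X\rangle-\rho_t^2\|h^{(t)}\|^2-\rho_t^2\|X^{(t)}\|^2}{2(1-\rho_t^2)}\right).$$

For every $h$ we have $\gamma(L_t)=1$.

**Step 2. Truncation.** For $t\in\mathcal D$ we have $\alpha\le\ell\le C\log d\le Ct$. By Lemma E.2(a) and (c), there is a constant $C_1$ such that $\lambda=C_1\sqrt{\alpha\ell}$ satisfies

$$\mathbb P^{j,t}_{\{m\}}(\log L_t>\lambda)\le e^{-20\ell}.$$

Decrease $c_*$ so that $2\lambda\le\log(1+\sqrt{\xi\ell})$. In particular $\lambda\le\ell$. Choose $C_2$ such that $\mathbb P(\chi^2_t>C_2t)\le e^{-21\ell}$ for all $t\in\mathcal D$.

Define $\tilde L_t$ from $L_t$ by three changes. Replace $\|X^{(t)}\|^2$ by $\min\{\|X^{(t)}\|^2,C_2t\}$, cap the result at $e^\lambda$, and multiply by $\mathbf 1\{\|h^{(t)}\|^2\le C_2t\}$.

Let $\mathcal B$ be the event that $L_t>e^\lambda$ or that one of the two squared norms exceeds $C_2t$. Then

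$$|L_t-\tilde L_t|\le L_t\mathbf 1_{\mathcal B}+e^\lambda\mathbf 1\{\|X^{(t)}\|^2>C_2t\}.$$

Both squared norms are $\chi_t^2$ under both laws. Hence

$$\mathbb E|L_t-\tilde L_t|\le4e^{-20\ell}.\tag{6}$$

**Step 3. The scales are nearly orthogonal.** Fix $h$. Each $\tilde L_t$ is Lipschitz, and almost everywhere

$$\nabla\tilde L_t=\phi_t\rho_th^{(t)}+z_t,\qquad 0\le\phi_t\le2e^\lambda,\qquad \|z_t\|\le Ce^\lambda\alpha/\sqrt t .$$

Here $\phi_t=0$ unless $\|h^{(t)}\|^2\le C_2t$. For such $t$ and any $t'\ge t$,

$$0\le\rho_t\rho_{t'}\langle h^{(t)},h^{(t')}\rangle\le2C_2\alpha\sqrt{t/t'}.$$

The scales are powers of two, so the Gram matrix of these vectors $\rho_th^{(t)}$ has row sums at most $C\alpha$. Also $\sum_{t\in\mathcal D}\alpha^2/t\le2\alpha^2/\sqrt T\le\alpha$. Therefore $\sum_tc_t\tilde L_t$ is $Ce^\lambda\sqrt\alpha$-Lipschitz for every unit vector $(c_t)$. Applying (5) and maximizing over $(c_t)$ gives, for every $\nu$,

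$$\sum_{t\in\mathcal D}\big(\nu(\tilde L_t)-\gamma(\tilde L_t)\big)^2\le C\alpha e^{2\lambda}\,\mathrm{KL}(\nu\|\gamma).\tag{7}$$

**Step 4. One client.** Let $\nu_j$ be the conditional law of $X_j$ given $(\Pi,h)$ under $\mathbb P_\emptyset$. The density of $\Pi^{j,t}_{\{m\}}$ with respect to $\Pi_\emptyset$ is $\mathbb E[\nu_j(L_t)\mid\Pi]$. By convexity,

$$H^2(\Pi^{j,t}_{\{m\}},\Pi_\emptyset)\le\mathbb E\big(\sqrt{\nu_j(L_t)}-1\big)^2.$$

Write $\nu_j(L_t)-1=u_1+u_2$, where $u_1=\nu_j(\tilde L_t)-\gamma(\tilde L_t)$. By (6), $\mathbb E|u_2|\le8e^{-20\ell}$. Moreover,

$$(\sqrt{1+u_1+u_2}-1)^2\le\min\{(u_1+u_2)^2,|u_1+u_2|\}\le4u_1^2+2|u_2|.$$

With (7) we obtain

$$\sum_{t\in\mathcal D}H^2(\Pi^{j,t}_{\{m\}},\Pi_\emptyset)\le C\alpha e^{2\lambda}I(X_j;\Pi\mid h)+16|\mathcal D|e^{-20\ell}.$$

**Step 5. All clients and coordinates.** The columns $X_j$ are independent given $h$. So $\sum_jI(X_j;\Pi\mid h)$ is at most the mutual information between $\Pi$ and the data of client $m$. The clients' data are independent, so these informations sum to at most the entropy of $\Pi$, which is at most $B\log2$.

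There are at least $d/2$ free coordinates. The average of $\Delta_{j,t}$ is therefore at most

$$C\alpha e^{2\lambda}/\xi+16Me^{-20\ell}.$$

Put $\zeta=\sqrt{\xi\ell}$. Since $\log(1+\zeta)\le\zeta/\sqrt{1+\zeta}$,

$$\alpha e^{2\lambda}\le c_*\,(1+\zeta)\log^2(1+\zeta)/\ell\le c_*\xi .$$

As $M\le e^\ell$ and $\ell\ge1$, the average is at most $Cc_*+16e^{-19}$. This is below $1/144$ for small $c_*$. ∎

## B Proof of Theorem 2.4

We bound average regrets over fixed priors, so we may fix all randomness of the protocol.

**Step 1. The first round.** Take $\beta_1=-\beta_2=\pm e_1/2$. A client's first decision rule is the same on both instances, and its two regrets add up to $\mathbb E|x_1|$. Hence $\mathcal R^*(B)\ge cM$.

**Step 2. A new coefficient is hard to notice.** Let $\omega$ have size $s-2$ and let $j$ be free. Let $E$ be an event determined by the board and the data of client $m$ before its decision in a round $\tau\le t$. We claim that, for both $\alpha=(\log d)/(20M)$ and $\alpha=c_*\psi$,

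$$\mathbb P_{\omega+(j,t)}(E)\le d^{1/4}\,\mathbb P_\omega(E)+\varepsilon_{\omega,j,t},\tag{8}$$

where $\varepsilon_{\omega,j,t}$ does not depend on $m$ or $E$ and has average at most $1/2$ over $(j,t)$.

The left side of (8) equals $\mathbb P^{j,t}_{[M]}(E)$. Suppose that $|S|\alpha\le(\log d)/20$. By Lemma E.2, the log-likelihood ratio of $\mathbb P_S^{j,t}$ to $\mathbb P_\emptyset$ has mean and variance at most $(\log d)/10$ under $\mathbb P_S^{j,t}$. Chebyshev's inequality gives

$$\mathbb P^{j,t}_S(E)\le d^{1/4}\,\mathbb P_\emptyset(E)+1/4.\tag{9}$$

For the first value of $\alpha$, take $S=[M]$.

For the second, take $S=\{m\}$. The inputs that produce a given transcript form a product set over the clients. So the conditional law of client $m$'s data given $\Pi$ is the same under $\mathbb P^{j,t}_{[M]}$ and $\mathbb P^{j,t}_{\{m\}}$. By Lemma E.3 and the triangle inequality,

$$\mathbb P^{j,t}_{[M]}(E)-\mathbb P^{j,t}_{\{m\}}(E)\le H\big(\Pi^{j,t}_{[M]},\Pi^{j,t}_{\{m\}}\big)\le3\sqrt{\Delta_{j,t}} .$$

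Now (8) follows from (9), Lemma 2.3 and Jensen's inequality.

**Step 3. Regret of one decision.** Fix $t\in\mathcal D$, a client and a round $\tau\in(t/2,t]$. Let $v$ be the vector that Lemma E.1 assigns to the client's rule in this round, and let

$$E_j=\{|v_j|>\tfrac12\sqrt{\alpha/t}\}.$$

On the instances (3), the regret of the decision is at least $\frac16\mathbb E\big\|v-\beta_1/\|\beta_1\|\big\|^2$. Coordinate $j$ contributes at least $\alpha/(4t)$ to this squared norm in two cases: when $j$ is free and $E_j$ holds, and when $(j,t)$ is in the configuration and $E_j$ fails.

Let $R_k$ be the regret of this decision, averaged over a uniformly random configuration of size $k$. Let $\omega$ be uniform of size $s-2$, and let $j$ be a uniform free coordinate. By exchangeability of the pairs in a configuration,

$$R_{s-1}\ge\frac{\alpha}{24t}\,\frac{s-1}{|\mathcal D|}\,\mathbb E_{\omega,j}\,\mathbb P_{\omega+(j,t)}(E_j^c),\qquad R_{s-2}\ge\frac\alpha{24t}\,\frac d2\,\mathbb E_{\omega,j}\,\mathbb P_\omega(E_j).$$

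Since $d/2\ge sd^{1/4}$, (8) yields

$$R_{s-1}+R_{s-2}\ge\frac{\alpha(s-1)}{24\,t\,|\mathcal D|}\big(1-\mathbb E_{\omega,j}\,\varepsilon_{\omega,j,t}\big).$$

**Step 4. Cumulative regret.** Sum over the $t/2$ rounds in $(t/2,t]$, over $t\in\mathcal D$ and over the clients. This gives $2\mathcal R^*(B)\ge M\alpha(s-1)/96$. The two values of $\alpha$ give the terms $s\log d$ and $Ms\psi$. ∎

## C Proofs of Lemmas 3.2 and 3.3

### Proof of Lemma 3.2

Only the case $\xi\ell>1$ needs proof. Let $n=\lceil t/2\rceil$.

**Step 1. The threshold.** We have $1/p\asymp M_*\xi\ell$ and $\log M_*\asymp\log M$, so $\log(1/p)\asymp\ell$. Define $u$ by $\mathbb P(W_{n,0}>u)=p$, and put $u'=u+p/2$. Since $p\le1/(100M_*)$, Lemma E.2(a) gives

$$\max\{1,c\sqrt{n\ell}\}\le u\le\min\{C(\sqrt{n\ell}+\ell),\sqrt{n/p}\},\qquad \mathbb P(W_{n,0}>u')\ge p/2 .$$

Among the zero coordinates of $\beta_k$, the expected number of scores above $\varsigma u$ is at most $2pM_*d=N/50$. With probability at least $0.96$, there are at most $N/2$ of them. The nonzero coordinates have at most $M_*s\le N/2$ scores in all. On this event the server's threshold exists and is at most $\varsigma u+p/4\le\varsigma u'$.

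**Step 2. One score.** We claim that $\mathbb P(W_{n,\rho_j}>u')\ge8/M_*$. Note that $n\rho_j^2\ge C_0\psi/4$. Put $\kappa=\log(16/(M_*p))$. Since $\xi\ell>1$,

$$\kappa\le C\log(1+\sqrt{\xi\ell})=C\sqrt{\psi\ell}.$$

Suppose first that $32n\kappa\le u^2$. Let $\rho_0=4\kappa/u\le C\sqrt{\psi/n}$. For large $C_0$ we have $\rho_0\le\rho_j/2\le1/2$. Also $\rho_0u'/2-2n\rho_0^2\ge\kappa$. Lemma E.2(b) gives

$$\mathbb P(W_{n,\rho_j}>u')\ge\mathbb P(W_{n,\rho_0}>u')\ge pe^\kappa/2=8/M_* .$$

Suppose instead that $32n\kappa>u^2$. Then $\kappa\ge c\ell$, and so $\psi\ge c\ell$. For large $C_0$ we get $n\rho_j\ge2u'$ and $n\rho_j^2\ge16$. Chebyshev's inequality gives $\mathbb P(W_{n,\rho_j}\le u')\le8/(n\rho_j^2)\le1/2$. The claim follows because $M_*\ge16$.

**Step 3. All clients.** Each client has at least $n$ pulls of arm $k$ with probability at least $1/2$. By Lemma 3.1 and independence, some score of coordinate $j$ exceeds $\varsigma u'$ with probability at least $1-(1-4/M_*)^{M_*}\ge1-e^{-4}$. Together with Step 1, this proves the lemma. ∎

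### Proof of Lemma 3.3

**Step 1. Zero coordinates.** First ignore the cap of $b$ bits. If $\beta_{kj}=0$, the signs are independent fair coins. By Hoeffding's inequality, $j$ survives poll $i\ge g$ with probability at most $2e^{-i\eta^2/2}$. Taking $i=G$ proves the first claim. The expected number of polls for $j$ is at most $g+4/\eta^2\le2g$.

**Step 2. The cap.** The zero coordinates use at most $2gN\le b/50$ bits in expectation. The others use at most $sG\le b/2$ bits, by (4). So the cap interferes with probability at most $0.04$.

**Step 3. Large coordinates.** A block of $n=\lfloor t/r\rfloor\ge t/(2r)$ rounds contains at least $n/2$ pulls of arm $k$ with probability at least $1/2$. By Lemmas 3.1 and E.2(d), its sign has a mean $\mu$ with $|\mu|\ge c\min\{1,\sqrt n\,|\beta_{kj}|\}$. By (4), $n\beta_{kj}^2\ge cC_0/g$ and $g\ge g_0$. Hence $|\mu|\ge2\eta$ when $C_0$ and $g_0$ are large.

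Say that $\mu>0$, and let $S_i$ be the sum of the first $i$ signs. The process $\exp(\eta(i\mu-S_i)-i\eta^2/2)$ is a nonnegative supermartingale starting at one. If $j$ is dropped, the process reaches $e^{g\eta^2/2}=e^{4.5}$. This has probability at most $e^{-4.5}$, and $0.04+e^{-4.5}<0.1$. ∎

## D Proof of Theorem 3.4

Suppose first that $B>d^{0.9}$ and $M\ge M_0$. Section 3.3 verifies the budget. We index epochs by $t$.

**Step 1. Start-up and false admissions.** The epochs up to and including the first with $t\ge r$ cost at most $CMr$. By Lemma 3.3, the probability that a zero coordinate ever passes is at most $1/(MT)$. Every rule has bounded regret, so the rounds after such a pass contribute $O(1)$. Until such a pass occurs, the limit on $|\mathcal A_k|$ excludes nothing.

**Step 2. Active coordinates.** Before rounding, each report in `Estimate` has mean $\beta_{kj}$, variance at most $Cr/t$ and bounded fourth moment. Its mean squared rounding error is at most $Cd^{-4A}$. These reports use fresh data. By (4) and $a/(t\log d)\ge1/(MT)$, the estimate at the end of epoch $t$ satisfies

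$$\mathbb E\sum_{j\in\mathcal A_k}(\hat\beta_{kj}-\beta_{kj})^2\le Cs\Big(\frac r{tG}+d^{-4A}\Big)\le\frac{Csa}{t\log d}.$$

The next epoch has at most $6t$ rounds, and there are at most $C\log d$ epochs. By Lemma E.1, these errors cost at most $CMsa$.

**Step 3. Missing coordinates.** Let $\beta_{kj}\ne0$. Let $t_j$ be the smallest power of two with $t_j\ge r$ and $t_j\beta_{kj}^2\ge C_0a$. By Lemmas 3.2 and 3.3, $j$ passes in each epoch $t\ge t_j$ with conditional probability at least $3/4$. So the probability that it has not passed by the end of epoch $t$ is at most $\min\{1,(t_j/t)^2\}$. By Lemma E.1, its cost is at most

$$CM\sum_tt\,\beta_{kj}^2\min\{1,(t_j/t)^2\}\le CMt_j\beta_{kj}^2\le CM(a+r\beta_{kj}^2).$$

Summing over $j$ and $k$, and adding Steps 1 and 2, gives regret at most $CM(sa+r)$. By (4), this is at most $C(M+s\log d+Ms\psi)$.

**Step 4. No communication.** A client can run the algorithm alone, with every coordinate a candidate, no cap on bits, $g=g_0$ and $r=G$. Then $r\le C\log d$. Lemma 3.3 and Steps 1–3 apply with $M=1$ and $a=\log d$. The total regret of all clients is at most $CMs\log d$. This proves the theorem when $M<M_0$. It also does so when $B\le d^{0.9}$, since then $\psi\ge c\log d$. ∎

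## E Supporting lemmas

**Lemma E.1.** *Let $\delta=\beta_1-\beta_2$ and $\bar\delta=\delta/\|\delta\|$. Encode a rule by $f:\mathbb R^d\to\{\pm1\}$, with $+1$ for arm 1, and put $v=\sqrt{\pi/2}\;\mathbb E[f(x)x]$. The regret of $f$ is at least $\|\delta\|\,\|v-\bar\delta\|^2/6$. The greedy rule of Algorithm 1 has regret at most $C\|\hat\beta_1-\hat\beta_2-\delta\|^2$.*

*Proof.* The loss at $x$ is $\frac12(|\langle x,\delta\rangle|-f(x)\langle x,\delta\rangle)$. Its mean is $\|\delta\|(1-\langle v,\bar\delta\rangle)/\sqrt{2\pi}$. For every unit vector $w$, we have $\langle v,w\rangle\le\sqrt{\pi/2}\,\mathbb E|\langle x,w\rangle|=1$. So $\|v\|\le1$, and $1-\langle v,\bar\delta\rangle\ge\|v-\bar\delta\|^2/2$, with equality if $\|v\|=1$.

The greedy rule has $v=w/\|w\|$, and $\|v-\bar\delta\|\le2\|\hat\beta_1-\hat\beta_2-\delta\|/\|\delta\|$. This also holds when $\hat\beta_1=\hat\beta_2$. ∎

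**Lemma E.2.** *Let $n\ge1$, $0\le\rho<1$, $u,z>0$ and $Z\sim N(0,1)$.*

*(a) $W_{n,\rho}$ has mean $n\rho$ and variance $n(1+\rho^2)$. The density of $W_{n,0}$ at $u$ is at most $1/u$, and*

$$\mathbb P(W_{n,0}>2\sqrt{nz}+2z)\le e^{-z},\qquad \mathbb P(W_{n,0}>u)\ge\tfrac12\mathbb P(Z>2u/\sqrt n).$$

*(b) $\mathbb P(W_{n,\rho}>u)$ is nondecreasing in $\rho$. For $\rho\le1/2$ it is at least $\mathbb P(W_{n,0}>u)\exp(\rho u/2-2n\rho^2)$.*

*(c) Let $L$ be the likelihood ratio of $n$ standard normal pairs with correlation $\rho$ to $n$ uncorrelated pairs. Under the correlated law, $\log L$ is distributed as $-\frac n2\log(1-\rho^2)+\rho W_{n,0}$.*

*(d) $\mathbb E\,\mathrm{sign}(W_{n,\rho})\ge c\min\{1,\rho\sqrt n\}$.*

*Proof.* Let $Q_1,Q_2\sim\chi_n^2$ and $Z$ be independent. Rotating each pair by $45^\circ$, or conditioning on one member of each pair, gives

$$W_{n,\rho}\overset d=\tfrac{1+\rho}2Q_1-\tfrac{1-\rho}2Q_2\overset d=\rho Q_1+\sqrt{(1-\rho^2)Q_1}\,Z.\tag{10}$$

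The moments follow from the first form. It also gives $\mathbb Ee^{\theta W_{n,0}}=(1-\theta^2)^{-n/2}\le e^{n\theta^2}$ for $0\le\theta\le1/2$. A Chernoff bound with $\theta=\min\{\sqrt{z/n},1/2\}$ gives the upper tail. The density bound, the lower tail and (d) follow from the second form and $\mathbb P(Q_1\ge n/4)\ge1/2$.

For (c), the two rotated vectors have squared norms $(1+\rho)Q_1$ and $(1-\rho)Q_2$. Hence $\log L=-\frac n2\log(1-\rho^2)+\frac\rho2(Q_1-Q_2)$.

For (b), monotonicity is visible in the first form of (10). Put $W=(Q_1-Q_2)/2$. The law of $((1+\rho)Q_1,(1-\rho)Q_2)$ has density

$$(1-\rho^2)^{-n/2}\exp\Big(\frac{\rho W}{1+\rho}-\frac{\rho^2Q_2}{1-\rho^2}\Big)$$

with respect to the law of $(Q_1,Q_2)$. Since $\mathbb P(W>u\mid Q_2)$ decreases in $Q_2$, we have $\mathbb E[Q_2\mid W>u]\le n$. Jensen's inequality, applied conditionally on $W>u$, completes the proof. ∎

**Lemma E.3.** *(Jayram, 2009; Braverman et al., 2016) Consider a deterministic protocol with independent inputs, each of which has a null and an alternative law. Let $\Pi_S$ be the law of the transcript when exactly the clients in $S$ use the alternative, and put $F(S)=H^2(\Pi_S,\Pi_\emptyset)$. Then $F([M])\le4\sum_mF(\{m\})$.*

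*Proof.* We include the argument for completeness. The probability of a transcript is a product of one factor per client. For disjoint $S$ and $S'$, this gives $\Pi_S\Pi_{S'}=\Pi_{S\cup S'}\Pi_\emptyset$ pointwise, and so $H^2(\Pi_S,\Pi_{S'})=F(S\cup S')$.

Take disjoint sets $S_1,\dots,S_n$ with $n$ even, and put $z_i=\sqrt{\Pi_{S_i}}-\sqrt{\Pi_\emptyset}$. Then

$$\sum_{i<i'}F(S_i\cup S_{i'})=\sum_{i<i'}\|z_i-z_{i'}\|^2\le n\sum_i\|z_i\|^2=n\sum_iF(S_i).$$

A uniform perfect matching contains each pair with probability $1/(n-1)$. So the sets can be merged in pairs while the sum of $F$ grows by a factor of at most $n/(n-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎
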